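# The Cost of Decomposing Linear Ranking Functions: Sharp Bounds for Consistent Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear ranking function from $\mathbb R^n$ to $\{1,\dots,k\}$ can be learned by fitting its $k-1$ separating hyperplanes one by one and joining them into a decision list. We determine how many noise-free examples this method needs when the hyperplanes may be any that are consistent with the sample. In the worst case over targets and distributions, error below $\epsilon$ with probability $1-\delta$ takes

$$\frac{1+o(1)}{\epsilon}\left[(k-1)\left(\left\lfloor\frac{n-1}{2}\right\rfloor\ln k+\left\lfloor\frac n2\right\rfloor\ln\frac1\epsilon\right)+\ln\frac1\delta\right]$$

examples as $\epsilon\to0$, uniformly in $n,k\ge2$ and $\delta\le1/2$. The same formula holds for arbitrary consistent decision lists when the target is itself a decision list. We also show that the graph dimension of these lists is $\Theta(k)$ for $n=2$ and $\Theta(nk\log k)$ for $n\ge3$. The logarithm thus appears one dimension earlier than it does for intersections of halfspaces.

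## 1 Introduction

A *linear ranking function* cuts $\mathbb R^n$ by $k-1$ parallel hyperplanes and gives the ranks $1,\dots,k$ to the resulting regions in order. One way to learn it is *decomposition*. For each $i$, find a hyperplane that separates the examples of rank at most $i$ from the others. Then rank a new point by the first hyperplane that has it on its lower side. The learned hyperplanes need not be parallel, so the hypothesis is a $k$-valued decision list.

Nakamura [12] compared decomposition with direct learning by means of the graph dimension. He proved that this dimension is $\Theta(n+k)$ for linear ranking functions, and that for the decision lists it lies between $n(k-1)$ and $(n+1)k(k+1)\log_2(3k)$. For fixed accuracy and confidence, a consistent hypothesis finder therefore needs $O(n+k)$ examples in the first case and $O(nk^2\log k)$ in the second. He left lower bounds on sample complexity open.

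Several later results bear on this question. Daniely, Sabato and Shalev-Shwartz [5] studied tree classifiers, which include these lists. They bounded the Natarajan dimension below by $n(k-1)$ and the graph dimension above by $O(nk\log(nk))$. Csikós, Mustafa and Kupavskii [3] proved that intersections of $k$ halfspaces have VC dimension $\Theta(nk\log k)$ for $n\ge4$. The last region of a list is such an intersection, so their lower bound carries over to the graph dimension. It gives no logarithm for $n=3$, where intersections have VC dimension $O(k)$ [6].

Daniely et al. [4] showed that the graph dimension determines the sample complexity of the worst consistent learner up to a factor $O(\log(1/\epsilon))$. For a single halfspace, Kontorovich and Larsen [8] showed that this factor does occur. None of these results identifies the leading constant for decision lists.

In this paper, we find that constant in every dimension $n\ge2$ (Theorem 3). The main point is the dependence on $k$: as $\epsilon\to0$, each separator costs an additional $\lfloor(n-1)/2\rfloor(\ln k)/\epsilon$ examples. Our upper bound covers every decision-list target. Our lower bound uses a linear ranking function as the target, and each separator in it is consistent with the whole sample. So, to first order, decomposition with arbitrary consistent separators gains nothing from the true hyperplanes being parallel. Already for $n=3$ and fixed small $\epsilon$ and $\delta$, it needs $\Theta(k\log k)$ examples where direct learning needs $O(k)$.

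The same tools give the order of the graph dimension for all $n\ge2$, and for $n\ge3$ they fix its leading constant as $k\to\infty$ within a factor of two (Theorem 2).

Section 2 gives the definitions. Section 3 proves a counting bound, constructs a hard configuration, and applies both to the graph dimension. Section 4 derives the sample complexity, and shows that the $k\ln k$ term disappears when the same separators are combined by binary search. Section 5 lists the remaining questions.

## 2 Linear Ranking Functions and Their Decomposition

Throughout, $n,k\ge2$, $[l]=\{1,\dots,l\}$, and

$$s=k-1,\qquad r=\lfloor n/2\rfloor,\qquad \rho=\lfloor (n-1)/2\rfloor .$$

Let $\mathcal L$ be the class of functions $g_{\mathbf w,b}$ on $\mathbb R^n$ that equal $1$ if $\mathbf w\cdot\mathbf x<b$ and $-1$ otherwise. For $g_1,\dots,g_s\in\mathcal L$ and $g_k\equiv1$, put

$$\mathrm{dl}[g_1,\dots,g_s](\mathbf x)=\min\{i:g_i(\mathbf x)=1\}.$$

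These decision lists form the class $\mathrm{DL}_{\mathcal L}$. The class LR of linear ranking functions consists of the lists with $g_i=g_{\mathbf w,b_i}$ for a common $\mathbf w$ and $b_1\le\dots\le b_s$.

For a target $f^*\in\mathrm{LR}$, let $g_i^*(\mathbf x)$ be $1$ if $f^*(\mathbf x)\le i$ and $-1$ otherwise. An *output of decomposition* on a sample is any list $\mathrm{dl}[g_1,\dots,g_s]$ in which each $g_i$ agrees with $g_i^*$ at every sample point. Such a list agrees with $f^*$ on the sample.

On a finite point set, we always represent members of $\mathcal L$ so that no point lies on the hyperplane. Decreasing $b$ slightly achieves this.

## 3 Complexity of $\mathrm{DL}_{\mathcal L}$

### 3.1 Weighted Counting of Error Sets

Given labelled points $(\mathbf x_j,y_j)\in\mathbb R^n\times[k]$ for $j\in[l]$, the *error set* of $f$ is $\{j:f(\mathbf x_j)\ne y_j\}$. The *graph dimension* $d_G(\mathcal F)$ is the largest $l$ for which some $l$ labelled points make every subset of $[l]$ the error set of a member of $\mathcal F$.

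Fix $0<z<1$. The *weight* of a family of sets is the sum of $z^{|E|}$ over its members $E$. Let $Z_{\mathcal F}(l,z)$ be the largest weight of the family of error sets of $\mathcal F$ on $l$ labelled points. The letter $C$ denotes constants, at least $1$, that depend only on $z$ and may change from line to line.

For vectors $\mathbf v_1,\dots,\mathbf v_l$, a *negative set* is a set $\{j:\mathbf a\cdot\mathbf v_j<0\}$, where $\mathbf a$ is orthogonal to none of the vectors. The next lemma is a weighted form of the Clarkson–Shor bound [2], and we follow their argument. It uses a consequence of the Upper Bound Theorem [11]: a $d$-polytope with at most $l$ vertices has at most $2\binom l{\lfloor d/2\rfloor}$ facets.

**Lemma 1** *For $d\ge1$, the negative sets of at most $l$ vectors in $\mathbb R^{d+1}$ have weight at most $C^d(1+l/d)^{\lfloor d/2\rfloor}$.*

(Proof) We may assume that there are exactly $l>d$ vectors and that a negative set exists. Let $V_0$ be a smallest one, given by $\mathbf a_0$. The points $\mathbf p_j=\mathbf v_j/(\mathbf a_0\cdot\mathbf v_j)$ lie in an affine space of dimension $d$. If $\mathbf a$ gives the negative set $V$, then

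$$U=\{j:\mathbf a\cdot\mathbf p_j<0\}=V\triangle V_0$$

has size at most $2|V|$. With $\zeta=\sqrt z$, it is therefore enough to bound $\sum\zeta^{|U|}$ over the sets $U$ cut off strictly by affine functions. A small perturbation keeps all these sets and puts the points in general position.

For each $U$, the affine functions that are nonpositive on $U$ and nonnegative on the other points form a nonzero pointed cone. An extreme ray of this cone gives an oriented hyperplane through exactly $d$ points. The set $U$ consists of the points on its negative side and some of these $d$ points. Hence

$$\sum_U\zeta^{|U|}\le2^d\sum_\Pi\zeta^{\nu(\Pi)},$$

where $\Pi$ ranges over oriented hyperplanes through $d$ points, and $\nu(\Pi)$ counts the points on the negative side.

Keep each point independently with probability $1-\zeta$. With probability $(1-\zeta)^d\zeta^{\nu(\Pi)}$, the points on $\Pi$ are kept and those on its negative side are dropped. At most $2\binom l{\lfloor d/2\rfloor}$ oriented hyperplanes have this property at once: they define facets of the convex hull if more than $d$ points are kept, and there are at most two otherwise. Taking expectations gives

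$$\sum_\Pi\zeta^{\nu(\Pi)}\le2(1-\zeta)^{-d}\binom l{\lfloor d/2\rfloor}\le C^d(1+l/d)^{\lfloor d/2\rfloor}.\qquad\square$$

Now fix $l$ labelled points. We may take them to be distinct, since a small perturbation loses no error set of $\mathrm{DL}_{\mathcal L}$. For $W\subseteq[l]$, $i\in[s]$ and $g\in\mathcal L$, let $W_i=\{j\in W:y_j=i\}$ and

$$\begin{aligned}
P_W(i,g)&=\{j\in W:y_j>i,\ g(\mathbf x_j)=1\},\\
Q_W(i,g)&=\{j\in W_i:g(\mathbf x_j)=-1\},\\
R_W(i,g)&=P_W(i,g)\cup Q_W(i,g).
\end{aligned}$$

The error set of $\mathrm{dl}[g_1,\dots,g_s]$ is $\bigcup_iR_{[l]}(i,g_i)$. Moreover, $R_W(i,g_{\mathbf w,b})$ is the negative set given by $\mathbf a=(\mathbf w,b)$ for the vectors

$$\mathbf v_j=(\mathbf x_j,-1)\quad(j\in W,\ y_j>i),\qquad \mathbf v_j=-(\mathbf x_j,-1)\quad(j\in W_i).\tag{1}$$

So for one value of $i$, these sets have weight at most $C^n(1+l/n)^r$. In even dimensions, a bound of this form holds for all $i$ together, apart from one kind of exception. Call $(i,g)$ *admissible* for $W$ if $W_i=\emptyset$ or $Q_W(i,g)\ne W_i$. Let $\mathcal R(W)$ be the family of sets $R_W(i,g)$ given by admissible pairs.

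**Lemma 2** *If $n$ is even, then $\mathcal R(W)$ has weight at most $C^n(1+l/n)^r$.*

(Proof) First consider the family $\mathcal P$ of all sets $P_W(i,g)$. Choose one triple $(i,\mathbf w,b)$ for each member. For large $M$, the number

$$(\mathbf w,b,M^{i+1/2})\cdot(\mathbf x_j,-1,M^{-y_j})=\mathbf w\cdot\mathbf x_j-b+M^{i-y_j+1/2}$$

is positive if $y_j\le i$, and has the sign of $\mathbf w\cdot\mathbf x_j-b$ otherwise. Thus $\mathcal P$ consists of negative sets of one list of vectors in $\mathbb R^{n+2}$. Since $\lfloor(n+1)/2\rfloor=r$, Lemma 1 bounds its weight by $C^n(1+l/n)^r$. This accounts for the pairs with $W_i=\emptyset$.

Call an admissible pair with $W_i\ne\emptyset$ *rigid* if $P_W(i,g')=P_W(i,g)$ implies $Q_W(i,g')=Q_W(i,g)$ for every $g'\in\mathcal L$. Suppose that rigid pairs $(i,g)$ and $(i',g')$ with $i<i'$ give the same $P\in\mathcal P$. All labels in $P$ exceed $i'$, so $P_W(i',g)=P$ and $Q_W(i',g)=W_{i'}$. Rigidity gives $Q_W(i',g')=W_{i'}$, contrary to admissibility. Hence for rigid pairs, $P$ determines $i$, and so determines $R_W(i,g)\supseteq P$. Their contribution is at most the weight of $\mathcal P$.

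For any remaining pair, use the vectors (1) and let $\mathbf a$ represent $g$. Some $\mathbf a'$ has the same signs as $\mathbf a$ where $y_j>i$, and a different sign somewhere on $W_i$. The hyperplanes $\mathbf v_j^\perp$ are distinct, so after moving $\mathbf a'$ slightly, the segment from $\mathbf a$ to $\mathbf a'$ crosses them one at a time.

Let the first crossing be on $\mathbf v_{j_0}^\perp$. Then $y_{j_0}=i$, and the crossing point shows that $R_W(i,g)\setminus\{j_0\}$ is a negative set of the other vectors projected onto $\mathbf v_{j_0}^\perp\cong\mathbb R^n$. There are at most $l$ choices of $j_0$, and $j_0$ determines $i$. By Lemma 1 with $d=n-1$, these pairs contribute at most

$$2l\,C^{n-1}\left(1+\frac l{n-1}\right)^{r-1}\le C^n(1+l/n)^r.\qquad\square$$

**Theorem 1** $\displaystyle Z_{\mathrm{DL}_{\mathcal L}}(l,z)\le\left[C^ns^\rho\left(1+\frac l{ns}\right)^r\right]^s.$

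(Proof) Put $Y=C^ns^r(1+l/(ns))^r$. Then $Y\ge s$ and $Y\ge C^n(1+l/n)^r$.

Let $n$ be odd, so that $\rho=r$. Write an error set as the disjoint union of $D_1,\dots,D_s$, where $D_i=R_W(i,g_i)$ for $W=[l]\setminus(D_1\cup\dots\cup D_{i-1})$. Given the earlier sets, the possible $D_i$ have weight at most $Y$. The total weight is at most $Y^s$.

Let $n$ be even, so that $\rho=r-1$. For an error set $E$, let $A$ be the set of ranks $i\in[s]$ such that every index with label $i$ lies in $E$. Fix $A$, which can be done in at most $2^s$ ways, and put $W^0=\{j:y_j\notin A\}$. It suffices to bound the weight of the sets $E'=E\cap W^0$.

Every pair $(i,g_i)$ of the list is admissible for every $W$ with $W^0\setminus E\subseteq W\subseteq W^0$. Indeed, $W_i$ is empty if $i\in A$, and contains an index outside $E$ otherwise.

Choose a minimal subfamily of the sets $R_{W^0}(i,g_i)$ with union $E'$, and let $p\le s$ be its size. Order it, and let $D_t$ be the part of the $t$th set that is not in the earlier ones. Then

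$$D_t\in\mathcal R\big(W^0\setminus(D_1\cup\dots\cup D_{t-1})\big).$$

By Lemma 2, the sum of $z^{|D_1|+\dots+|D_p|}$ over all such sequences is at most $Y^p$. By minimality, each set of the subfamily has an element that lies in no other. So its $p!$ orderings give $p!$ different sequences, each of which partitions $E'$. The total weight is therefore at most

$$2^s\sum_{p=0}^s\frac{Y^p}{p!}\le2^s\left(\frac Ys\right)^s\sum_{p=0}^s\frac{s^p}{p!}\le\left(\frac{2eY}s\right)^s.\qquad\square$$

### 3.2 A Hard Configuration

We start from the system of digit-aligned rectangles used by Pach and Tardos [13] and by Kupavskii, Mustafa and Pach [9]. Its realization by halfspaces in [3, 13] takes four dimensions, one for each side of a rectangle. We use three. One axis of the rectangles will be the position in the list. A point is harmless to later separators once its rank has been reached, so a rectangle can be enlarged to include all later positions. The enlarged region can be cut out by a parabola.

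Let $q\ge2$, $h\ge1$ and $\Sigma=\{0,\dots,q-1\}$. Words of equal length are ordered lexicographically, and $u\preceq\sigma$ means that $u$ is a prefix of $\sigma$. A *box of level* $j\in[h]$ is a pair $(u,v)\in\Sigma^j\times\Sigma^{h-j}$. For $\tau\in\Sigma^{h-1}$, let $\tau[j]$ be its prefix of length $h-j$.

**Lemma 3** *There exist*

- *distinct numbers $\theta(\sigma)\in[0,1]$ for $\sigma\in\Sigma^h$,*
- *integers $t(\tau)$ for $\tau\in\Sigma^{h-1}$, starting at $0$ and increasing in steps of at least $2$,*
- *distinct polynomials $F_{u,v}$ of degree two, one for each box,*

*with the following property. Let $(u,v)$ have level $j$, let $\tau\in\Sigma^{h-1}$, and let $\theta$ be $-1$ or one of the $\theta(\sigma)$. Then $F_{u,v}(\theta)<t(\tau)$ in the two cases*

*(i) $\tau[j]>v$;*

*(ii) $\tau[j]=v$ and $\theta=\theta(\sigma)$ with $u\preceq\sigma$.*

*In all other cases, $F_{u,v}(\theta)>t(\tau)+1$.*

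(Proof) Put $B=50q(4q)^{2h}$. For words $u$ and $v$, define

$$\theta(u)=\sum_iu_i(4q)^{-i},\qquad t(v)=\sum_iv_iB^{h-i}.$$

For a box of level $j$, define

$$G_u(\theta)=16(4q)^{2j}(\theta-\theta(u))^2,\qquad F_{u,v}(\theta)=t(v)+qB^{j-1}(G_u(\theta)-2).$$

The leading coefficient determines $j$, and the vertex then determines $u$ and $v$.

The letters after the $j$th contribute less than $(4q)^{-j}/4$ to $\theta(\sigma)$. Thus $G_u(\theta(\sigma))<1$ if $u\preceq\sigma$, and $G_u(\theta)>9$ for every other permitted $\theta$. In all cases, $0\le qG_u(\theta)\le B/2$. Also $0\le t(\tau)-t(\tau[j])\le qB^{j-1}$, and $t$ increases in steps of at least $B^j$ on words of length $h-j$.

In case (i), $F_{u,v}(\theta)\le t(v)+B^j/2<t(\tau)$. In case (ii), $F_{u,v}(\theta)<t(v)\le t(\tau)$. If $\tau[j]=v$ and (ii) fails, then $F_{u,v}(\theta)-t(\tau)>6qB^{j-1}>1$. If $\tau[j]<v$, then $F_{u,v}(\theta)-t(\tau)\ge B^j-3qB^{j-1}>1$. □

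Assume $s\le q^{h-1}$, and let $\tau_1,\dots,\tau_s$ be the first $s$ words of $\Sigma^{h-1}$. Let $H$ be a positive integer.

**Lemma 4** *There exist a target $f^*\in\mathrm{LR}$ and distinct points of $\mathbb R^n$, namely*

- *$\mathbf x_0$ and $\mathbf x_\infty$,*
- *$\mathbf x_{c,u,v}$ for each $c\in[\rho]$ and each box $(u,v)$,*
- *if $n$ is even, $\mathbf x'_{i,\alpha}$ for each $i\in[s]$ and $\alpha\in[H]$,*

*with the following property. Choose $i\in[s]$, words $\sigma_1,\dots,\sigma_\rho\in\Sigma^h$, and $\alpha\in\{0,\dots,H\}$, with $\alpha=0$ if $n$ is odd. Then some $g\in\mathcal L$ agrees with $g_i^*$ on all these points except*

$$\mathbf x_\infty,\qquad \mathbf x_{c,u,v}\ \text{ with }u\preceq\sigma_c\text{ and }v\preceq\tau_i,\qquad \mathbf x'_{i,\alpha}\ \text{ if }\alpha\ge1.$$

*At the exceptional points, $g=1$ and $g_i^*=-1$.*

(Proof) Write $t_i=t(\tau_i)$. Consider the normal vectors

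$$\mathbf w=(\theta_1^2,\theta_1,\dots,\theta_\rho^2,\theta_\rho,1,\omega)\in\mathbb R^n,$$

where $\omega$ is omitted if $n$ is odd. We specify each point $\mathbf x$ by the polynomial $\mathbf w\cdot\mathbf x$:

$$\begin{aligned}
\mathbf w\cdot\mathbf x_0&=-1,\\
\mathbf w\cdot\mathbf x_{c,u,v}&=F_{u,v}(\theta_c),\\
\mathbf w\cdot\mathbf x'_{i,\alpha}&=\frac{\omega+\xi^2-(2H)^{-2}}{2\xi},\quad\text{where }\xi=t_i+\alpha/H,\\
\mathbf w\cdot\mathbf x_\infty&=\begin{cases}-1-(t_s+2)\theta_1&\text{if $n$ is odd,}\\ \omega-(t_s+2)^2&\text{if $n$ is even.}\end{cases}
\end{aligned}$$

For the target, take thresholds $b_i=t_i$ and all $\theta_c=-1$, and for even $n$ take $\omega$ very large. Then $\mathbf x_0$ has rank $1$, while $\mathbf x_\infty$ and all $\mathbf x'_{i,\alpha}$ have rank $k$. By Lemma 3, $g_i^*(\mathbf x_{c,u,v})=1$ exactly in case (i) with $\tau=\tau_i$.

For $g$, take $b=t_i+\alpha/H$, $\theta_c=\theta(\sigma_c)$ and $\omega=b^2$. Then $g(\mathbf x_0)=g(\mathbf x_\infty)=1$. Since $t_i\le b\le t_i+1$, we have $g(\mathbf x_{c,u,v})=1$ exactly in cases (i) and (ii). Finally, a point $\mathbf x'$ with parameter $\xi$ satisfies

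$$\mathbf w\cdot\mathbf x'-b=\frac{(b-\xi)^2-(2H)^{-2}}{2\xi}.$$

The numbers $t_{i'}+\alpha'/H$ for $i'\in[s]$ and $0\le\alpha'\le H$ are distinct multiples of $1/H$. So this expression is negative exactly when $\mathbf x'=\mathbf x'_{i,\alpha}$. □

We call $\sigma_1,\dots,\sigma_\rho$ the *routes* of separator $i$. If every $g_i$ is taken from Lemma 4, then the list misclassifies a point of the configuration exactly when that point is exceptional for some $i$. Indeed, such a point has rank above $i$ and receives a rank at most $i$, and at any other point all separators are correct.

### 3.3 Graph Dimension of $\mathrm{DL}_{\mathcal L}$

**Theorem 2** *The graph dimension of $\mathrm{DL}_{\mathcal L}$ is $\Theta(k)$ for $n=2$ and $\Theta(nk\log k)$ for $n\ge3$. Moreover, as $k\to\infty$, uniformly in $n\ge3$,*

$$\left(\tfrac12-o(1)\right)\rho k\log_2k\le d_G(\mathrm{DL}_{\mathcal L})\le(1+o(1))\rho k\log_2k .$$

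(Proof) Let $l=d_G(\mathrm{DL}_{\mathcal L})$ and $y=l/(ns)$. The family of all subsets of $[l]$ has weight $(1+z)^l$, so Theorem 1 gives

$$y\ln(1+z)\le\ln C+\frac\rho n\ln s+\ln(1+y).$$

Hence $y=O(1)$ for $n=2$, and $y=O(\log k)$ in general. For $n\ge3$ we have $\rho/n\ge1/4$, and so $l\le(1+o(1))\rho s\ln s/\ln(1+z)$. Taking $z$ arbitrarily close to $1$ proves the upper bound.

For the lower bound, we apply the binary switching argument of [9, 13] to Lemma 4, with $q=2$, $2^{h-1}\ge s$ and $\alpha=0$. Split $\tau_1,\dots,\tau_s$ into groups of the form $\pi\Sigma^a$, one for each term $2^a$ in the binary expansion of $s$. For each group and each $c\in[\rho]$, take the $a2^{a-1}$ points

$$\mathbf x_{c,\,u1,\,\pi v0}\qquad(|u|+|v|=a-1),$$

labelled by $f^*$. Only the $c$th routes of this group can make them exceptional.

Given a desired error set, build these routes letter by letter. After $j\le a$ letters, we maintain the following invariant: for each $v\in\Sigma^{a-j}$, the $2^j$ separators with $\pi v\preceq\tau_i$ have all $2^j$ possible route prefixes.

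Let $j<a$, $u\in\Sigma^j$ and $v\in\Sigma^{a-j-1}$. Among the separators with route prefix $u$, exactly one has $\pi v0\preceq\tau_i$ and exactly one has $\pi v1\preceq\tau_i$. Give them the next letters $1$ and $0$, respectively, if $\mathbf x_{c,u1,\pi v0}$ is to be an error, and $0$ and $1$ otherwise. This preserves the invariant and treats that point as required. Letters after the $a$th are arbitrary.

Every error set is thus realized. With $a_0=\lfloor\log_2s\rfloor$, the groups satisfy $\sum(a_0-a)2^a\le2^{a_0+1}\le2s$. Therefore

$$d_G(\mathrm{DL}_{\mathcal L})\ge\frac\rho2\sum a2^a\ge\frac\rho2s(\log_2s-3).$$

The bound $d_G(\mathrm{DL}_{\mathcal L})\ge ns$ of [12, Theorem 3] covers $n=2$ and bounded $k$. □

## 4 Sample Complexity of Learning by Decomposition

### 4.1 Learning Framework and Main Theorem

Examples are drawn independently from a distribution $\mathcal D$ on $\mathbb R^n$ and labelled by a target $f^*$. The *error* of $f$ is $\Pr_{\mathbf x\sim\mathcal D}(f(\mathbf x)\ne f^*(\mathbf x))$. As in [12], we ask for a guarantee that holds whichever consistent hypothesis is found.

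Let $m_{\mathrm{dec}}(\epsilon,\delta)$ be the least $m$ with the following property. For every $\mathcal D$ and every $f^*\in\mathrm{LR}$, the probability that some output of decomposition on $m$ examples has error at least $\epsilon$ is at most $\delta$. Define $m_{\mathrm{DL}}(\epsilon,\delta)$ in the same way, allowing every target in $\mathrm{DL}_{\mathcal L}$ and every consistent hypothesis in $\mathrm{DL}_{\mathcal L}$. Both failure probabilities are nonincreasing in $m$, and $m_{\mathrm{dec}}\le m_{\mathrm{DL}}$. Put

$$X=s\left(\rho\ln s+r\ln\frac1\epsilon\right),\qquad T=X+\ln\frac1\delta .$$

**Theorem 3** *For every $\eta>0$ there is $\epsilon_0>0$ such that, for all $n,k\ge2$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/2$,*

$$(1-\eta)\frac T\epsilon\le m_{\mathrm{dec}}(\epsilon,\delta)\le m_{\mathrm{DL}}(\epsilon,\delta)\le(1+\eta)\frac T\epsilon .$$

Replacing $\ln s$ by $\ln k$ changes $X$ by at most $sr\ln2=o(X)$, which gives the formula in the abstract. In the proofs below, "small $\epsilon$" means small in terms of $\eta$ alone.

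### 4.2 Upper Bound

We use double sampling with a long second sample, as Komlós, Pach and Woeginger [7] did for $\epsilon$-nets.

**Lemma 5** *Let $N\ge2$ be an integer and $z=e^{-1/N^2}$. The probability that some $f\in\mathcal F$ is consistent with $m$ examples and has error at least $\epsilon$ is at most*

$$3Z_{\mathcal F}(Nm,z)\,e^{-(1-1/N)^2\epsilon m}.$$

(Proof) Draw $(N-1)m$ further examples. A binomial variable reaches the integer part of its mean with probability at least $1/2$. So the probability in question is at most twice the probability that some error set $E$ on all $Nm$ examples avoids the first $m$ and has $|E|\ge(N-1)\epsilon m-1$.

Fix the examples and permute them at random. A given set $E$ of that size avoids the first $m$ positions with probability at most

$$e^{-|E|/N}=z^{|E|}e^{-|E|(N-1)/N^2}\le z^{|E|}e^{1/4}e^{-(1-1/N)^2\epsilon m}.$$

Sum over $E$ and use $2e^{1/4}<3$. □

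(Proof of the upper bound in Theorem 3) Choose $N$ with $(1-1/N)^2(1+\eta)>1$. Let $m=\lfloor(1+\eta)T/\epsilon\rfloor$ and $M=\epsilon m$. Theorem 1 and the inequality $1+x/\epsilon\le(1+x)/\epsilon$ give

$$\ln Z_{\mathrm{DL}_{\mathcal L}}(Nm,z)\le X+ns\left(\ln C+\ln\left(1+\frac{NM}{ns}\right)\right).$$

Since $r\ge n/3$, we have $T/(ns)\ge\frac13\ln(1/\epsilon)$. Thus $M/(ns)\to\infty$ uniformly as $\epsilon\to0$, and the right side is $X+o(M)$. By Lemma 5, for small $\epsilon$ the logarithm of the failure probability is at most

$$X-\big((1-1/N)^2-o(1)\big)M\le X-T=\ln\delta.\qquad\square$$

### 4.3 Lower Bound

We send the routes of Lemma 4 through points that the sample has missed. With a large alphabet, a route can usually find a missed point of mass nearly $(\ln q)/m$ at each level, and different routes rarely take the same point. There are about $\log_q(s/\epsilon)$ levels, so each route causes error about $\ln(s/\epsilon)/m$.

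**Lemma 6** *Let $0<\eta<1$, let $\epsilon$ be small, and let $m\ge X/(2\epsilon)$. There exist $f^*\in\mathrm{LR}$, a distribution $\mathcal D_0$ and a point $\mathbf x_\infty$ of mass zero with the following property. With probability at least $3/4$, some output of decomposition on $m$ examples misclassifies $\mathbf x_\infty$ and has error at least $(1-\eta)^4X/m$.*

(Proof) Choose $q$ so that $\beta=q^{-\eta}\le\eta/24$. Let $h$ be the largest integer with $q^h\le s/(2\epsilon)$. For small $\epsilon$,

$$s\le q^{h-1},\qquad(1-\eta)\ln(s/\epsilon)\le h\ln q\le\ln(s/\epsilon).$$

Use the configuration and target of Lemma 4 with $H=\lfloor1/(2\epsilon)\rfloor$. Put

$$\lambda=(1-\eta)\ln q,\qquad\mu=(1-\eta)\ln(1/\epsilon),\qquad m'=(1+\eta)m .$$

Let $\chi=r-\rho$, which is $1$ for even $n$ and $0$ for odd $n$. Then $X=s(\rho\ln(s/\epsilon)+\chi\ln(1/\epsilon))$.

*The distribution.* A *switch of level* $j\in[h]$ is a triple $(c,u,v)$ with $c\in[\rho]$, $u\in\Sigma^{j-1}$ and $v\in\Sigma^{h-j}$. Its *exits* are the $q$ points $\mathbf x_{c,ua,v}$ with $a\in\Sigma$. Different switches have disjoint sets of exits.

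In each switch, choose one exit uniformly and independently, and call it the *hole*. Give mass $0$ to the holes and to $\mathbf x_\infty$, mass $\lambda/m'$ to every other exit, and mass $\mu/m'$ to every $\mathbf x'_{i,\alpha}$. The total is at most

$$\frac{\rho hq^h\lambda+\chi sH\mu}{m'}\le\frac X{2\epsilon m'}\le1 .$$

Put the remaining mass on $\mathbf x_0$. This defines $\mathcal D_0$ as a function of the holes.

Take the first $L$ terms of an independent sequence from $\mathcal D_0$, where $L$ is an independent Poisson variable with mean $m'$. Call a point *free* if it does not occur among them. Given the holes, points are free independently. So the states of different switches, each consisting of the hole and the set of free exits, are independent. The law of each state is invariant under permutations of $\Sigma$.

The number $J$ of free exits of a switch has the law of $1+\mathrm{Bin}(q-1,e^{-\lambda})$. Hence

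$$\mathbb E\frac1J=\frac{1-(1-e^{-\lambda})^q}{qe^{-\lambda}}\le\beta.\tag{2}$$

*The separators.* For each $i\in[s]$ and $c\in[\rho]$, build a route in $h$ steps. At step $j$, if the current prefix is $u$, choose a free exit of the switch $(c,u,\tau_i[j])$ uniformly and independently, and append its letter. The hole is always free, so this is possible.

For even $n$, separator $i$ makes one extra step. It chooses a free point $\mathbf x'_{i,\alpha}$, or takes $\alpha=0$ if there is none. Lemma 4 now supplies $g_i$. All its exceptional points are free, so it agrees with $g_i^*$ on the $L$ examples.

*Wasted steps.* Call a route step *wasted* if it takes a hole or an exit that another route also takes. Call an extra step wasted if $\alpha=0$. We claim that every step is wasted with probability at most $3\beta$.

For an extra step, the probability is $(1-\epsilon^{1-\eta})^H$, which is at most $\beta$ for small $\epsilon$.

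The switches visited at level $j$ depend only on states and choices at lower levels. Conditional on these, symmetry and (2) give three facts:

- A route takes the hole with probability at most $\beta$.
- Two routes at different switches choose the same letter with probability $1/q$.
- Two routes at the same switch choose the same letter with probability at most $\beta$.

Routes with different $c$ never share an exit. Fix $c$ and $i$. For $i'\ne i$, let $j_0$ be the least level with $\tau_i[j_0]=\tau_{i'}[j_0]$. At most $q^{j_0-1}$ indices $i'$ have a given $j_0$.

Below level $j_0$, the two routes are at different switches. They share an exit at level $j\ge j_0$ only if their first $j$ letters agree, and then they are at the same switch on levels $j_0,\dots,j$. This has probability at most $q^{-(j_0-1)}\beta^{j-j_0+1}$. Summing over $i'$, step $j$ shares its exit with probability at most

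$$\sum_{j_0\le j}\beta^{j-j_0+1}\le2\beta .$$

This proves the claim.

*The error.* Give each route step the value $\lambda/m'$ and each extra step the value $\mu/m'$. The total value is

$$\Gamma=\frac{s(\rho h\lambda+\chi\mu)}{m'}\ge(1-\eta)^3\frac Xm .$$

The expected wasted value is at most $3\beta\Gamma\le\eta\Gamma/8$. By Markov's inequality, it is at most $\eta\Gamma$ with probability at least $7/8$. The steps that are not wasted select distinct misclassified points whose masses equal their values. The error is then at least $(1-\eta)\Gamma$, and $\mathbf x_\infty$ is misclassified as well.

For small $\epsilon$, $m$ is large, and Chebyshev's inequality gives $\Pr(L\ge m)\ge7/8$. Thus the first $m$ examples admit the required output with probability at least $3/4$, averaged over the holes. Fix holes for which this probability is at least $3/4$. □

(Proof of the lower bound in Theorem 3) Let $\eta\le1/20$ and $m=\lfloor(1-\eta)^6T/\epsilon\rfloor$. For small $\epsilon$, we have $m\ge X/(2\epsilon)$, so Lemma 6 applies. Define $\gamma\in[0,1)$ by $(1-\gamma)^m=2\delta$. Let $\mathcal D$ produce $\mathbf x_\infty$ with probability $\gamma$, and otherwise draw from $\mathcal D_0$.

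With probability $2\delta$ the sample avoids $\mathbf x_\infty$, and conditional on this it is a sample from $\mathcal D_0$. So with probability at least $3\delta/2>\delta$, some output of decomposition has an error $\epsilon'$ under $\mathcal D$ satisfying

$$1-\epsilon'\le(1-\gamma)\left(1-(1-\eta)^4\frac Xm\right)\le\exp\left(-\frac{(1-\eta)^4T-\ln2}m\right).$$

For small $\epsilon$, the last expression is at most $\exp(-(1-\eta)^5T/m)\le e^{-\epsilon/(1-\eta)}\le1-\epsilon$. Hence $\epsilon'\ge\epsilon$, and $m_{\mathrm{dec}}\ge m+1>(1-\eta)^6T/\epsilon$. Since $\eta$ is arbitrary, the theorem follows. □

### 4.4 Other Ways of Combining and Choosing Separators

The term $s\rho\ln s$ depends on how conflicts between separators are resolved. Consider instead a binary search tree on $[s]$ of minimum height, with the ranks $1,\dots,k$ as its leaves. At node $i$, go left if $g_i(\mathbf x)=1$ and right otherwise.

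**Proposition 1** *If the separators found by decomposition are combined by binary search, then $(1+o(1))(sr\ln(1/\epsilon)+\ln(1/\delta))/\epsilon$ examples suffice as $\epsilon\to0$, uniformly in $n$, $k$ and $\delta$, whichever consistent separators are chosen.*

(Proof) The resulting function is consistent with the sample. Given $l$ labelled points, let $l_i$ count those whose label lies below node $i$. An error set is a union of negative sets, one on the $l_i$ points of each node. As in the odd case of Theorem 1, the error sets have weight at most

$$\prod_iC^n(1+l_i/n)^r\le\left[C^n\left(1+\frac l{ns}\right)^r\right]^s\prod_i(1+sl_i/l)^r .$$

At depth $j\le\log_2s$ there are at most $2^j$ nodes, and their $l_i$ sum to at most $l$. By $\ln(1+x)\le\sqrt x$ and the Cauchy–Schwarz inequality,

$$\sum_i\ln(1+sl_i/l)\le\sum_{0\le j\le\log_2s}\sqrt{s2^j}<4s .$$

So the bound of Theorem 1 holds without the factor $s^\rho$. The proof in Section 4.2 now applies with $X=sr\ln(1/\epsilon)$. □

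**Remark 1** Voting does not help in this way. Every mistake of a separator in Lemma 4 has $g_i=1$ and $g_i^*=-1$. The lower bound of Theorem 3 therefore also holds for the rule $1+|\{i:g_i(\mathbf x)=-1\}|$ used in [10].

**Remark 2** Theorem 3 concerns the worst consistent choice of separators, and particular choices do better. For maximum-margin separators, the standard leave-one-out argument bounds the expected error of each separator by $O(n/m)$, and hence that of the list by $O(nk/m)$.

## 5 Concluding Remarks

We determined, up to a factor $1+o(1)$ as $\epsilon\to0$, how far the bound in [12] for consistent decision lists can be improved. The worst case is attained by linear ranking targets. From dimension three on, it contains a $k\log k$ term that is absent both from direct learning and from binary search over the same separators.

Two constants remain open. Theorem 2 leaves a factor of two in the graph dimension. Theorem 3 is sharp only in the limit $\epsilon\to0$, so it does not give the exact coefficient of $k\ln k$ at a fixed accuracy.
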